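# The price of learning in adaptive Monte Carlo: minimax rates for well-conditioned log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive Monte Carlo scheme uses its past to imitate an ideal kernel that cannot be implemented. We ask how long the best possible scheme must run before it is as efficient as that kernel. We consider smooth log-concave targets on $\mathbb R^d$ with fixed condition number and known mode, and we charge only for exact evaluations of the energy. For large $d$ and every budget $n$ between a fixed power of $d$ and $e^{cd}$, we determine the minimax mean square error up to powers of $\log d$. With $L=\log n$ and $D=d/L^2$, it is $(1+D)/(nL)$ for the expectation of a known Lipschitz function, and $D(1+D)/n$ for the relative weight of two such modes. Thus the worst-case efficiency of independent sampling is reached after $\exp(d^{1/3+o(1)})$ evaluations in the first problem and after $\exp(d^{1/2+o(1)})$ in the second. The second threshold is unchanged if gradients are available.

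## 1. Introduction

The equi-energy sampler [14] and importance-resampling MCMC (IR-MCMC) replace an unknown distribution by the empirical measure of earlier draws. Their transition kernels converge to a limiting kernel with excellent mixing. Atchadé [4] asked whether such algorithms perform as well as their limit. For the equi-energy sampler he found that they do not, because learning the limit adds a term to the asymptotic variance. See [11] for a corrected central limit theorem and [7] for related multilevel results. In his simulations the adaptive samplers gained little over Random Walk Metropolis (RWM).

This leaves open whether the loss belongs to these algorithms or to the problem. A better scheme might fit surrogates, transport maps or control variates to its past, and it should improve as the run gets longer. How fast can it improve, and when does it catch up with the ideal kernel?

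We answer both questions, up to powers of $\log d$, for log-concave targets with fixed condition number and known mode, and for targets with two such modes. Cost is the number $n$ of energy evaluations, and other computation is free. For RWM, $n$ times the mean square error is of order $d$. The best scheme reduces this to $d/\log^3n$ until $\log n\approx\sqrt d$, and to $1/\log n$ from there until $\log n\approx d$. For the weight of a mode the two values are $d^2/\log^4n$ and $d/\log^2n$. The price of learning can therefore be eliminated, but in the worst case only by a run of stretched-exponential length.

Among related work, Schmidler and Woodard [20] bound the mixing times of particular adaptive samplers from below. Optimal randomized integration in fixed dimension goes back to Bakhvalov [5], and Mathé and Novak [16] treat unnormalized densities. The closest result is that of Ge, Lee and Lu [13]. They show that a normalizing constant with relative error $\varepsilon$ requires $d^{1-o(1)}\varepsilon^{-2+o(1)}$ evaluations, even with gradients, and that $\tilde O(d^{4/3}\varepsilon^{-2})$ gradient evaluations suffice. For one approximate sample, $d^{o(1)}$ gradient evaluations suffice [19] and $\Omega(\log^2d)$ are necessary [22]. Bizeul and Klartag [8] study the learning of Lipschitz functions under log-concave measures from subexponentially many observations. These works do not determine how the efficiency of integration depends on the length of the run.

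Several of our tools are borrowed. Random Gaussian polynomials serve as hard energies in [22], and the trace–rank argument in Section 4.2 is that of Vybíral [21]. Our scheme uses the Gaussian augmentation of the proximal sampler [15], Crank–Nicolson moves [10], a weak Poincaré inequality as in [1], zero-variance control variates [3] and the linked runs of [18]. Smoothed scores of Gaussian mixtures are learned through successive warm starts in [12].

Section 2 defines the schemes, Section 3 states the results and Section 4 contains the proofs.

## 2. A class of adaptive Monte Carlo schemes

### 2.1. A general scheme

For an energy $E:\mathbb R^d\to\mathbb R$, let $Z_E=\int e^{-E}$ and $\pi_E(dx)=Z_E^{-1}e^{-E(x)}dx$.

**Algorithm 2.1.** For $i=1,\dots,n$, choose $x_i$ as a measurable function of a random seed and of $E(x_1),\dots,E(x_{i-1})$, and observe $E(x_i)$. Return a measurable function of the seed and of all the observations.

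We call this a *scheme with budget $n$*. A *gradient scheme* also observes $\nabla E(x_i)$. No Markov property, invariance or bound on memory is required.

### 2.2. Resampling schemes and their limit

RWM, adaptive Metropolis and parallel tempering are schemes. So are the equi-energy sampler and IR-MCMC with Metropolis moves, when evaluations at all temperatures are counted. The limiting kernel of IR-MCMC is
$$K(x,\cdot)=\theta P(x,\cdot)+(1-\theta)\pi,$$
where $P$ preserves the target $\pi$ and $\theta\in(0,1)$. Its asymptotic variance is at most $\frac{1+\theta}{1-\theta}\operatorname{Var}_\pi(f)$. In both problems below $\operatorname{Var}_\pi(f)\le1$. The benchmark is therefore a mean square error of order $1/n$, uniformly in $d$.

## 3. Minimax efficiency

### 3.1. Notation and assumptions

Fix $\kappa>1$. Let $\mathcal E$ be the set of energies satisfying the following.

**Assumption (A1).** $E\in C^2(\mathbb R^d)$, $\nabla E(0)=0$ and $I\preceq\nabla^2E\preceq\kappa I$.

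The first risk is
$$R_1(n)=\sup_f\ \inf_{\hat f}\ \sup_{E\in\mathcal E}\ \mathbb E\big(\hat f-\pi_E(f)\big)^2 .$$
Here $f$ is $1$-Lipschitz and known to the scheme, and $\hat f$ ranges over the outputs of schemes with budget $n$.

For the second problem, the target on $\{0,1\}\times\mathbb R^d$ has density proportional to $e^{-E_i(x)}$ at $(i,x)$. Each evaluation is of $E_0$ or of $E_1$, as the scheme chooses. The risk for the weight of mode $1$ is
$$R_2(n)=\inf_{\hat p}\ \sup_{E_0,E_1\in\mathcal E}\ \mathbb E\Big(\hat p-\frac{Z_{E_1}}{Z_{E_0}+Z_{E_1}}\Big)^2 .$$
We write $R_1^\nabla,R_2^\nabla$ for the same risks over gradient schemes.

Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. We fix sufficiently large constants $A,d_0$, also depending only on $\kappa$.

**Assumption (A2).** $d\ge d_0$ and $d^A\le n\le e^{d/A}$.

Throughout,
$$L=\log n,\qquad D=d/L^2,\qquad \ell=\log d .$$

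### 3.2. Lower bounds

**Theorem 3.1.** *Under (A2),*
$$nR_1(n)\ge\frac{c}{\log^2L}\,\frac{1+D}{L},\qquad nR_2(n)\ge\frac{c}{\log^2L}\,D(1+D).$$
*For gradient schemes,*
$$nR_1^\nabla(n)\ge\frac{c}{L\log L},\qquad nR_2^\nabla(n)\ge\frac{cD}{\log L}.$$

*Proof.* See Section 4.2. ∎

### 3.3. Upper bounds

**Theorem 3.2.** *Under (A2),*
$$nR_1(n)\le C\ell^{11}\,\frac{1+D}{L},\qquad nR_2(n)\le C\ell^{14}\,D(1+D).$$

*Proof.* See Section 4.5. ∎

The rates can be read as follows. With $n$ evaluations one can learn the target blurred by Gaussian noise of variance about $1/L$. The part of the energy that remains unresolved has variance about $D$, and refreshing it takes about $1+D$ evaluations. This cost multiplies the unresolved variance of the quantity being averaged. That variance is $1/L$ for a Lipschitz function and $D$ for the energy itself.

### 3.4. Comparison with the limiting kernel

Combining the two theorems gives the exact exponents.

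**Corollary 3.1.** *Fix $\kappa>1$ and $\alpha\in(0,1)$, and let $n=\lfloor\exp(d^\alpha)\rfloor$. As $d\to\infty$,*
$$nR_1(n)=d^{\max(1-3\alpha,\,-\alpha)+o(1)},\qquad nR_2(n)=d^{\max(2-4\alpha,\,1-2\alpha)+o(1)}.$$
*For $\alpha\ge1/2$ the same formulas hold for gradient schemes. For $\alpha<1/2$, $nR_2^\nabla(n)\ge d^{1-2\alpha-o(1)}$.*

For expectations, every scheme loses a power of $d$ against the benchmark of Section 2.2 when $\alpha<1/3$, and some scheme gains a power of $d$ when $\alpha>1/3$. For mode weights the change occurs at $\alpha=1/2$, with or without gradients.

**Remark 3.1.**

1. The bounds concern the worst target for a given budget. Special targets, such as Gaussians, can be learned much faster.
2. The scheme of Theorem 3.2 makes heavy use of free computation and is not proposed for practical use.
3. We do not determine the risks of gradient schemes for $\alpha<1/2$, or the dependence on $\kappa$.

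## 4. Proofs

We write $\gamma$ for a standard Gaussian measure and identify measures with their densities. Tensors carry the Hilbert–Schmidt norm unless the operator norm is indicated.

### 4.1. Preliminary results on log-concave measures

Let $\nu=e^{-U}$ be a probability measure with $\nabla^2U\succeq aI$, $a>0$.

**(F1)** The following facts are standard; see [6]. We have $\operatorname{Var}_\nu g\le a^{-1}\nu|\nabla g|^2$. A $1$-Lipschitz function is sub-Gaussian with variance parameter $1/a$. The mean squared distance to the mode is at most $d/a$. For any probability density $\nu'$,
$$a^2W_2^2(\nu',\nu)\le2a\,\mathrm{KL}(\nu'|\nu)\le\nu'|\nabla\log(\nu'/\nu)|^2 .$$
The Langevin semigroup of $\nu$ contracts Lipschitz constants by $e^{-at}$.

**(F2)** (Milman [17].) For smooth $U$, the $i$th eigenvalue of $-\Delta+\nabla U\cdot\nabla$ on $L^2(\nu)$ is at least the $i$th eigenvalue for $N(0,a^{-1}I)$. The latter eigenvalues are $a(r_1+\dots+r_d)$ with integers $r_i\ge0$. Hence at most $(d+1)^{\lambda/a}$ eigenvalues lie below $\lambda$.

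**(F3)** ([2], Theorem 1.) If also $\nabla^2U\preceq a'I$, then RWM with proposal covariance $I/(a'd)$ has spectral gap at least $ca/(a'd)$.

### 4.2. Proof of Theorem 3.1

After rescaling $x$ by $\sqrt{(1+\kappa)/2}$, the Hessian condition in (A1) becomes
$$\|\nabla^2E-I\|_{\rm op}\le(\kappa-1)/(\kappa+1).$$
The rescaling changes the risks by constant factors only. Write $x=(s,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$. Let $k$ be the even integer in $[4L,4L+2)$. By (A2), $k\le m/24$.

For a unit vector $u\in\mathbb R^m$, put $v(u)=u^{\otimes k/2}$. For a square matrix $G$ of size $m^{k/2}$, put
$$H_G(u)=v(u)^{\mathsf T}G\,v(u).$$
Note that $H_I=1$. Fix a smooth function $\chi_0$ with values in $[0,1]$, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. Set $\chi(y)=\chi_0(|y|/\sqrt m)$ and $\bar H_G(y)=\chi(y)H_G(y/|y|)$.

**Lemma 4.1.** *Let $G$ have independent $N(0,1)$ entries. With probability at least $1-e^{-m}$, for all $y$,*
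$$|\bar H_G|\le C\sqrt{m\log k},\qquad|\nabla\bar H_G|\le C\sqrt{k\log k},\qquad\|\nabla^2\bar H_G\|_{\rm op}\le Ck\sqrt{(\log k)/m}.$$

*Proof.* For an orthonormal pair $(u,w)$ and $j=0,1,2$, let $h_j(u,w)$ be the $j$th derivative at $0$ of $r\mapsto H_G(u\cos r+w\sin r)$. This Gaussian process has covariance $\cos^k(r-r')$, so $\operatorname{Var}h_j\le3k^j$.

Let $H^*=\sup|H_G|$. By Banach's theorem [9], the symmetric $k$-linear form associated with $H_G$ has norm $H^*$. Hence moving $u$ and $w$ by at most $\eta$ changes $h_j$ by at most $k^{j+1}H^*\eta$.

Take $\eta=1/(2k^3)$ and an $\eta$-net of the orthonormal pairs with at most $(1+4k^3)^{2m}$ points. By a union bound, with the stated probability,
$$\sup|h_j|\le Ck^{j/2}\sqrt{m\log k}+H^*/2,\qquad j=0,1,2.$$
The case $j=0$ bounds $H^*$. The other cases then bound the spherical gradient and Hessian. Since $|y|$ is of order $\sqrt m$ on the support of $\chi$, the chain rule completes the proof. ∎

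**The random energies.** Let $t=1/(4\sqrt n)$. Take $\rho=t$ for schemes and $\rho=0$ for gradient schemes. Under $\mathbb P_{\rho,t}$, corresponding entries of $G$ and $G'+tI$ form independent centered Gaussian pairs with unit variances and correlation $\rho$. We compare $\mathbb P_{\rho,t}$ with $\mathbb P_{0,0}$. Put
$$b=\frac{c_0m}{k^2\log k},\qquad\omega=\sqrt{k/m},\qquad\tau=b\rho+t\sqrt b\le1,$$
and, for an angle $a$,
$$W_a(y)=\sqrt b\,\big(\cos a\ \bar H_G(y)+\sin a\ \bar H_{G'}(y)\big).$$
For the first problem we take
$$E(s,y)=|x|^2/2+W_{\omega s}(y),\qquad f(x)=s .$$
For the second we take $E_1=|x|^2/2+W_{\pi/4}(y)$.

The bounds of Lemma 4.1 also hold for $G'$, since its mean only contributes $-t\chi$. Each of the blocks $ss$, $sy$ and $yy$ of the Hessian of the perturbation then has norm at most $C\sqrt{c_0}$. The perturbation vanishes near $y=0$. So for small $c_0$, both energies are admissible with probability $1-o(1)$ under both laws. Here $o(1)$ refers to $d\to\infty$, uniformly under (A2).

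**The two laws are hard to distinguish.** At an evaluation with $v=v(y/|y|)$, reveal $\langle G,vv^{\mathsf T}\rangle$ and $\langle G',vv^{\mathsf T}\rangle$. To a gradient scheme, reveal the inner products of $G$ and $G'$ with all matrices $vw^{\mathsf T}+wv^{\mathsf T}$. These data determine the observations.

Orthonormalize the revealed matrices in order of appearance, obtaining $e_1,e_2,\dots$. Every matrix $e$ in their span has rank at most $2n$, so $(\operatorname{tr}e)^2\le2n\|e\|^2$. Taking $e=\sum_i(\operatorname{tr}e_i)e_i$ gives
$$\sum_i(\operatorname{tr}e_i)^2\le2n .$$

Each $e_i$ is determined by the seed and the earlier data. Given these, the pair $(\langle G,e_i\rangle,\langle G',e_i\rangle)$ is Gaussian with mean $(0,-t\operatorname{tr}e_i)$, unit variances and correlation $\rho$. By the chain rule, the relative entropy of the data under $\mathbb P_{\rho,t}$ with respect to $\mathbb P_{0,0}$ is
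$$\mathbb E\sum_i\Big[-\tfrac12\log(1-\rho^2)+\tfrac12t^2(\operatorname{tr}e_i)^2\Big]\le n\rho^2+nt^2\le\tfrac18 .$$
We used that there are at most $n$ terms when $\rho\ne0$. By Pinsker's inequality, the total variation distance is at most $1/4$.

**The averaged targets differ.** We have
$$\mathbb Ee^{-W_a(y)}=\exp\Big(\tfrac12b\chi^2(1+\rho\sin2a)+t\sqrt b\,\chi\sin a\Big).\tag{1}$$
Let $\Lambda(a)$ be the logarithm of the $\gamma$-integral of (1). Let $\nu_a$ be the probability measure with $\gamma$-density proportional to (1).

The values of (1) on $\{\chi<1\}$ are at most $e$ times its value on $\{\chi=1\}$, and $\gamma(\chi<1)=o(1)$. Hence $\nu_a(\chi)$ and $\nu_a(\chi^2)$ lie in $[1/2,1]$. Since
$$\Lambda'(a)=b\rho\,\nu_a(\chi^2)\cos2a+t\sqrt b\,\nu_a(\chi)\cos a,$$
we obtain
$$|\Lambda'(a)|\le\tau,\qquad\Lambda'(a)\ge\tau\big(\tfrac12-2a^2\big).\tag{2}$$

Under $\mathbb P_{0,0}$, $\Lambda$ is a constant $\Lambda_0$. Differentiating along the segment from $(0,0)$ to $(\rho,t)$ gives, in the same way,
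$$\tau/4\le\Lambda(\pi/4)-\Lambda_0\le\tau.\tag{3}$$

Let $\bar\pi\propto\mathbb Ee^{-E}$. Its $s$-marginal is proportional to $e^{\Lambda(\omega s)}\gamma(ds)$. Integration by parts and (2) give $\bar\pi(s^2)\le1+\bar\pi|s|$, so $\bar\pi(s^2)\le3$. As $\omega^2\le1/24$, they also give
$$\bar\pi(s)=\omega\,\bar\pi\big(\Lambda'(\omega s)\big)\ge\omega\tau\big(\tfrac12-6\omega^2\big)\ge\omega\tau/4.\tag{4}$$
Under $\mathbb P_{0,0}$ we have $\bar\pi(s)=0$.

**The actual integrals are close to their averages.** The covariance of $W_a(y)$ and $W_{a'}(y')$ is at most $2bq^k$ in absolute value, where $q$ is the cosine of the angle between $y$ and $y'$. Under $\bar\pi$, the direction of $y$ is uniform and independent of $(s,|y|)$. So for any function $\varphi$ of $s$,
$$\frac{\operatorname{Var}\int\varphi e^{-E}}{(\mathbb EZ_E)^2}\le(\bar\pi|\varphi|)^2\zeta^2,\qquad\zeta^2=\mathbb E\big(e^{2bq^k}-1\big),\tag{5}$$
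where $q$ is now a coordinate of a uniform point on the sphere.

We have $\mathbb Eq^{2j}\le(2j-1)!!\,m^{-j}\le(j/m)^j$. Since $b\le m/16$, this gives $\mathbb Ee^{4bq^2}\le\sqrt2$. Therefore
$$\zeta^2\le2b\,(\mathbb Eq^{2k})^{1/2}(\mathbb Ee^{4bq^2})^{1/2}\le3b\,(k/m)^{k/2}\le n^{-5}.$$
On the other hand, $\tau\ge\omega\tau\ge\omega t\sqrt b\ge1/n$.

Apply (5) and Chebyshev's inequality with $\varphi=1$ and with $\varphi=s-\bar\pi(s)$. Under either law, $\pi_E(s)=\bar\pi(s)+o(\omega\tau)$ with probability $1-o(1)$. For the second problem take the fixed energy $E_0=|x|^2/2-\Lambda_0$. The same calculation gives
$$\log(Z_{E_1}/Z_{E_0})=\Lambda(\pi/4)-\Lambda_0+o(\tau)$$
with probability $1-o(1)$.

**Conclusion.** Let $\Delta=\omega\tau$ in the first problem and $\Delta=\tau$ in the second. By (3) and (4) there is a threshold such that, with probability $1-o(1)$, the estimand exceeds it by $c\Delta$ under $\mathbb P_{\rho,t}$ and falls short of it by $c\Delta$ under $\mathbb P_{0,0}$.

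A scheme with worst-case risk $R$ thus yields a test whose two error probabilities are at most $CR/\Delta^2+o(1)$. Their sum is at least $3/4$, so $R\ge c\Delta^2$. Finally,
$$b\asymp\frac{D}{\log L},\qquad\omega^2b\asymp\frac1{L\log L},$$
while $16n\tau^2\ge b(1+b)$ for schemes and $16n\tau^2=b$ for gradient schemes. The four bounds follow. ∎

### 4.3. Nearly Gaussian measures

Let $h\in[1/d,1]$, $B=dh^2$ and $T=d^3$. We consider $\sigma\propto e^{-\Psi}\gamma$ on $\mathbb R^d$, where
$$0\preceq\nabla^2\Psi\preceq\kappa hI,\qquad|\nabla\Psi(0)|\le h\sqrt d.\tag{6}$$
The target $\pi_E$ has this form with $h=1$ and $\Psi=E-|x|^2/2$.

The mode of $\sigma$ has norm at most $\sqrt d$. Hence $N(0,I/(2+2\kappa))$ has density at most $e^{Cd}$ with respect to $\sigma$. By (F3), $d^3$ steps of RWM give a draw from $\sigma$ with total variation error at most $e^{-3d}$. We treat these draws as exact until the end of Section 4.5.

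**Lemma 4.2.** *Assume (6). Let $z_0\in\mathbb R^d$, $\beta\in(0,1]$ and $s\ge0$. Under $q\propto e^{-s\Psi}N(z_0,\beta I)$,*
$$\operatorname{Var}_q\Psi\le C\beta h^2(d+|z_0|^2).$$

*Proof.* The mode $z_*$ of $q$ satisfies $z_0-z_*=s\beta\nabla\Psi(z_*)$. Monotonicity of $\nabla\Psi$ then gives $|\nabla\Psi(z_*)|\le|\nabla\Psi(z_0)|$. By (F1),
$$\operatorname{Var}_q\Psi\le\beta\,q|\nabla\Psi|^2\le2\beta\big(|\nabla\Psi(z_0)|^2+\kappa^2h^2\beta d\big).$$
Now use (6). ∎

**Lemma 4.3.** *Assume (6). There is a $\sigma$-reversible chain $(z_i)$, using at most one evaluation of $\Psi$ per step, such that in stationarity, for all $\varphi\in L^4(\sigma)$,*
$$\operatorname{Var}\Big(\frac1T\sum_{i=1}^T\varphi(z_i)\Big)\le\frac{C(1+B)\ell^2}{T}\operatorname{Var}_\sigma\varphi+d^{-10}\|\varphi-\sigma\varphi\|_4^2 .$$

*Proof.* Put $\beta=1/((1+B)\ell^2)$. From $z$, draw $u\sim N(\sqrt{1-\beta}\,z,\beta I)$. Propose $z'\sim q_u:=N(\sqrt{1-\beta}\,u,\beta I)$ and accept it with probability $1\wedge e^{\Psi(z)-\Psi(z')}$.

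In stationarity, the law of $z$ given $u$ is $w_uq_u$, where $w_u=e^{-\Psi}/q_u(e^{-\Psi})$. The move is therefore reversible, with Dirichlet form
$$\mathcal D(g)=\tfrac12\,\mathbb E\iint(g(z)-g(z'))^2\min\big(w_u(z),w_u(z')\big)\,q_u(dz)q_u(dz').$$
Our kernel $P$ makes this move with probability $1/2$ and otherwise stays put.

We first bound the weights. Let $\phi(s)=\log q_u(e^{-s\Psi})$. Outside an event of probability $2e^{-d}$ we have $|u|\le8\sqrt d$, and then Lemma 4.2 gives $\phi''\le C/\ell^2$ on $[0,\infty)$. For such $u$ and any $\lambda>0$,
$$\mathbb P\big(w_u(z)>e\mid u\big)\le e^{-\lambda+\phi(1+\lambda)-(1+\lambda)\phi(1)}\le e^{-\lambda+C(1+\lambda)^2/\ell^2}.$$
Taking $\lambda=c\ell^2$ yields $\eta:=\mathbb P(w_u(z)>e)\le e^{-c\ell^2}$.

Next let $g$ be bounded and $\bar g(u)=\mathbb E[g(z)\mid u]$. The law of $u$ has Poincaré constant at most $(1-\beta)+\beta=1$. Also $\operatorname{Cov}(z\mid u)\preceq\beta I$, so
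$$|\nabla\bar g(u)|^2=\frac{1-\beta}{\beta^2}\,|\operatorname{Cov}(g,z\mid u)|^2\le\frac{1-\beta}{\beta}\operatorname{Var}(g\mid u).$$
The variance decomposition gives $\beta\operatorname{Var}_\sigma g\le\mathbb E\operatorname{Var}(g\mid u)$. When two weights are at most $e$, their product is at most $e$ times their minimum. Hence
$$\beta\operatorname{Var}_\sigma g\le e\,\mathcal D(g)+\eta\operatorname{osc}(g)^2 .$$
Since $P$ is lazy, $\operatorname{Var}g-\operatorname{Var}Pg\ge\mathcal D(g)/2$. Iterating,
$$\operatorname{Var}P^ig\le e^{-\beta i/(2e)}\operatorname{Var}g+\eta\beta^{-1}\operatorname{osc}(g)^2 .$$

Let $\varphi$ be centered, and let $g$ be $\varphi$ truncated at $\pm d^{11}\|\varphi\|_4$. Then $\operatorname{Var}g\le\|\varphi\|_2^2$ and $\|\varphi-g\|_2\le d^{-11}\|\varphi\|_4$. As $\eta$ is smaller than any power of $d$,
$$\|P^i\varphi\|_2\le e^{-\beta i/(4e)}\|\varphi\|_2+d^{-10}\|\varphi\|_4 .$$
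Summing the autocovariances proves the lemma. ∎

To estimate $\gamma(e^{-\Psi})$, let $J=\lceil\sqrt B\rceil$ and $\sigma_l\propto e^{-l\Psi/J}\gamma$. For $l=0,\dots,J-1$, run independent stationary chains of Lemma 4.3 for $\sigma_l$. Let $A_l$ be the average of $e^{-\Psi/J}$ over $T$ states of chain $l$, and put $\Pi=\prod_lA_l$.

**Lemma 4.4.** *Assume (6). The estimator $\Pi$ costs at most $CJd^3$ evaluations, has mean $\gamma(e^{-\Psi})$, and satisfies*
$$\frac{\operatorname{Var}\Pi}{(\mathbb E\Pi)^2}\le CV,\qquad V:=\frac{B(1+B)\ell^2}{Jd^3}.$$
*The law of the runs reweighted by $\Pi/\mathbb E\Pi$ can be simulated at the same cost.*

*Proof.* The mean is a telescoping product. By Lemma 4.2, the second derivative of $s\mapsto\log\gamma(e^{-s\Psi})$ is at most $CB$ on $[0,\infty)$. Under $\sigma_l$, the function $e^{-\Psi/J}$ divided by its mean therefore has variance at most $CB/J^2$ and fourth moment at most $C$. By Lemma 4.3, each $A_l$ has relative variance at most $CV/J$. Since $V=o(1)$, independence gives the bound for $\Pi$.

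To reweight run $l$ by $A_l/\mathbb EA_l$, choose a uniform index and draw the state at that index from $\sigma_{l+1}$. Then run the $\sigma_l$-reversible chain forward and backward from that state. ∎

### 4.4. Learning the smoothed target

Write $\pi=\pi_E$, and assume without loss of generality that $f(0)=0$. Let $X\sim\pi$ and $Y=X+\sqrt h\,\xi$, with $\xi\sim\gamma$ independent of $X$. Denote the law of $Y$ by $\mu=e^{-U}$ and the law of $X$ given $Y=y$ by $\pi^y$. Then
$$\nabla U(y)=\frac{y-\pi^y(x)}h=\pi^y(\nabla E),\qquad\nabla^2U(y)=\frac Ih-\frac{\operatorname{Cov}(\pi^y)}{h^2}.\tag{7}$$
The Poincaré and Cramér–Rao inequalities for $\pi^y$ give
$$aI\preceq\nabla^2U\preceq\kappa aI,\qquad a=\frac1{1+h}\ge\frac12 .\tag{8}$$
Also $|\nabla U(0)|\le\kappa\sqrt d$. Every law from which we draw a point $y$ below has these two properties. By (F1), its second moment is at most $Cd$, and $|y|\le d$ outside an event of probability $e^{-3d}$.

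For $|y|\le d$, apply gradient descent with finite differences to $E(x)+|x-y|^2/(2h)$. After $Cd\ell$ evaluations it finds a point $x_y$ where the gradient has norm at most $\sqrt{hd}$. Then
$$\Psi_y(z)=E(x_y+\sqrt h\,z)+\frac{\langle z,x_y-y\rangle}{\sqrt h}+\frac{|x_y-y|^2}{2h}$$
satisfies (6). Under $\pi^y$, the variable $(X-x_y)/\sqrt h$ has law proportional to $e^{-\Psi_y}\gamma$. Moreover,
$$\gamma(e^{-\Psi_y})=Z_E\,\mu(y).\tag{9}$$
Thus Section 4.3 applies to $\pi^y$. Until the end of Section 4.5 we also suppose that such a point $x_y$ is available at the same cost when $|y|>d$.

Put $F(x)=(x,f(x))\in\mathbb R^{d+1}$ and $M(y)=\pi^y(F)$. A hat will denote the same objects for another energy $\hat E\in\mathcal E$. By (7),
$$|\nabla\hat U-\nabla U|\le|\hat M-M|/h.\tag{10}$$

**Proposition 4.1.** *Let $E\in\mathcal E$ and $h\in[1/d,1]$. With at most $\exp(C\ell^3/h)$ evaluations, one can find $\hat E\in\mathcal E$ such that $\|\hat M-M\|_{L^2(\mu)}\le d^{-3}$ with probability at least $1-e^{-3d}$.*

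We first learn $M$ under a known measure and then move that measure to $\mu$. The first lemma uses the familiar device of iterating a Poincaré inequality on polynomials.

**Lemma 4.5.** *If $\varphi$ is $1$-Lipschitz and $j\ge1$, then $\|\nabla_y^j\,\pi^y(\varphi)\|^2\le(j!)^2h^{1-j}$. In particular, $M$ is $\sqrt2$-Lipschitz.*

*Proof.* Fix $y$ and define the Appell tensors
$$\mathcal A_j(x)=\nabla_w^j\,\frac{e^{\langle w,x\rangle}}{\pi^y(e^{\langle w,\cdot\rangle})}\bigg|_{w=0}.$$
Then $\mathcal A_0=1$ and $\pi^y(\mathcal A_j)=0$ for $j\ge1$. For a symmetric tensor $S$, the gradient of $\langle S,\mathcal A_j\rangle$ is $j$ times the contraction of $S$ with $\mathcal A_{j-1}$. The Poincaré constant of $\pi^y$ is at most $h$, so induction gives
$$\pi^y\big(\langle S,\mathcal A_j\rangle^2\big)\le(j!)^2h^j\|S\|^2 .$$
Now $\nabla^j_y\pi^y(\varphi)=h^{-j}\pi^y(\varphi\mathcal A_j)$ and $\operatorname{Var}_{\pi^y}\varphi\le h$. The Cauchy–Schwarz inequality concludes. ∎

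**Lemma 4.6.** *Let $\nu$ be a known measure whose potential is smooth, satisfies (8) and has gradient of norm at most $\kappa\sqrt d$ at $0$. Let $\delta=d^{-r}$, with $r>0$ depending only on $\kappa$. With at most $\exp(C\ell^3/h)$ evaluations, one can find $\hat E\in\mathcal E$ such that $\|\hat M-M\|_{L^2(\nu)}\le6\delta$ with probability at least $1-e^{-4d}$.*

*Proof.* Let $\mathcal H$ be the Sobolev space with squared norm $\sum_{i\le j}\nu\|\nabla^ig\|^2$. Let $\mathcal H_0$ consist of those $g\in\mathcal H$ whose partial derivatives of orders $0,\dots,j-1$ are orthogonal in $L^2(\nu)$ to all Langevin eigenfunctions with eigenvalue below $\lambda$. By (F2), the orthogonal complement $\mathcal S$ of $\mathcal H_0$ in $\mathcal H$ has dimension
$$N\le(d+1)^{2\lambda+j}.$$
On $\mathcal H_0$ we have $\nu\|\nabla^ig\|^2\le\lambda^{-1}\nu\|\nabla^{i+1}g\|^2$ for every $i<j$. Applying this to the $\mathcal H_0$-component of any $g\in\mathcal H$ gives
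$$\operatorname{dist}_{L^2(\nu)}(g,\mathcal S)^2\le\lambda^{-j}\|g\|_{\mathcal H}^2 .$$

The mode of $\pi^y$ has norm at most $|y|$, so $\nu|M|^2\le Cd$. By Lemma 4.5, the squared $\mathcal H$-norms of the coordinates of $M$ sum to at most $Cdj(j^2/h)^j$. Choose $\lambda=e^2j^2/h$ and $j=\lceil(r+1)\ell\rceil$. Then, for every energy in $\mathcal E$, the function $M$ is within $\delta$ of $\mathcal S^{d+1}$ in $L^2(\nu)$. Also $N\le\exp(C\ell^3/h)$.

Let $\psi_1,\dots,\psi_N$ be an $L^2(\nu)$-orthonormal basis of $\mathcal S$. Draw $Y\sim\nu$ and $X\sim\pi^Y$, and use
$$\psi_i(Y)F(X)\mathbf 1_{\{|X|\le d\}}$$
to estimate the coefficient $\nu(\psi_iM)$. This variable has second moment at most $2d^2$. By Bessel's inequality and (F1), the vector of all biases has norm at most
$$\big(\mathbb E\,|F(X)|^2\mathbf 1_{\{|X|>d\}}\big)^{1/2}\le\delta .$$
Coordinatewise medians of means, from $(Nd/\delta)^C$ draws, therefore estimate the whole coefficient vector to within $2\delta$ with the stated probability.

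Choose any $\hat E\in\mathcal E$ whose coefficient vector is within $2\delta$ of the estimate. On the event of success $E$ itself qualifies, and $\|\hat M-M\|_{L^2(\nu)}\le4\delta+2\delta$. If nothing qualifies, take $\hat E=|x|^2/2$. Rounding the estimates to rationals leaves countably many choices, so the selection is measurable. ∎

**Lemma 4.7.** *Let the potentials of $\nu$ and $\nu'$ satisfy (8), and let $p=1+\frac1{2(\kappa-1)}$. Then*
$$\nu\big((\nu'/\nu)^p\big)\le\exp\big(C\,\nu'|\nabla\log(\nu'/\nu)|^2\big).$$

*Proof.* Let $g=\log(\nu'/\nu)$ and $\nu_s\propto e^{sg}\nu$. For $s\in[0,p]$, the potential of $\nu_s$ has Hessian at least $aI/2$. Put $\mathcal I(s)=\nu_s|\nabla g|^2$. Since $\|\nabla^2g\|_{\rm op}\le\kappa$, the Poincaré inequality gives
$$|\mathcal I'(s)|=\big|\operatorname{Cov}_{\nu_s}(|\nabla g|^2,g)\big|\le C\,\mathcal I(s).$$
Thus $\mathcal I\le C\mathcal I(1)$ on $[0,p]$. The function $\log\nu(e^{sg})$ vanishes at $s=0$ and $s=1$, and its second derivative is $\operatorname{Var}_{\nu_s}g\le C\mathcal I(1)$. Evaluating it at $s=p$ proves the claim. ∎

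*Proof of Proposition 4.1.* Let $U_0=a|y|^2/2$ and
$$\mu_s\propto\exp\big(-(1-s)U_0-sU\big),\qquad s_i=i/\lceil\sqrt d\rceil .$$
We construct successively energies $\hat E$ with $\|\hat M-M\|_{L^2(\mu_{s_i})}\le d^{-3}$. For $i=0$ the measure is known, and Lemma 4.6 applies.

Suppose that $\hat E$ has been found for $i-1$. By (10), the $\kappa$-Lipschitz field $\nabla\hat U-\nabla U$ has norm at most $1$ in $L^2(\mu_{s_{i-1}})$. By (F1),
$$W_2(\mu_{s_{i-1}},\mu_{s_i})\le2d^{-1/2}\|\nabla U-\nabla U_0\|_{L^2(\mu_{s_i})}\le C .$$
So the field has norm at most $C$ in $L^2(\mu_{s_i})$. The measure
$$\nu\propto\exp\big(-(1-s_i)U_0-s_i\hat U\big)$$
is known, and Lemma 4.7 gives $\|\mu_{s_i}/\nu\|_{L^p(\nu)}\le C$.

Let $q$ be the exponent conjugate to $p$. Apply Lemma 4.6 to $\nu$ with $\delta=d^{-7q}$, and let $\Delta=|\hat M-M|$ be the error of the new energy. It is $2\sqrt2$-Lipschitz and $\|\Delta\|_{L^2(\nu)}\le6\delta$, so $\nu(\Delta^{4q-2})\le C$ by (F1). The Hölder and Cauchy–Schwarz inequalities give
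$$\mu_{s_i}(\Delta^2)\le C\,\nu(\Delta^{2q})^{1/q}\le C\delta^{1/q}\le d^{-6}.$$
This completes the induction. Summing costs and failure probabilities over $i$ proves the proposition. ∎

### 4.5. Proof of Theorem 3.2

Set $h=\min(1,C_1\ell^3/L)$. We choose $C_1$ so large that, when $h<1$, Proposition 4.1 costs at most $\sqrt n$ evaluations. By (A2), $h\ge1/d$. It suffices to prove
$$nR_1(n)\le C\ell^2h(1+B),\qquad nR_2(n)\le C\ell^2B(1+B),\tag{11}$$
because $h\le C_1\ell^3/L$ and $B\le C_1^2\ell^6D$.

For the second bound, it is enough to construct $\hat Z\ge0$ with
$$\mathbb E\big[1\wedge(\hat Z/Z_E-1)^2\big]\le C\ell^2B(1+B)/n.\tag{12}$$
Indeed, give half the budget to each mode and substitute the two estimates into the formula for the weight. The resulting error is at most $1$, and at most $C$ times the sum of the two relative errors.

If $h=1$, no learning is needed. We apply Lemmas 4.3 and 4.4 to $\pi$ itself and average independent repetitions. Assume now that $h<1$, and condition on the success of Proposition 4.1. All objects with a hat are then known.

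**Expectations.** Let $\hat g$ be the last coordinate of $\hat M$. It is smooth and $1$-Lipschitz. With $(\hat P_s)$ the Langevin semigroup of $\hat\mu$, put
$$v=\nabla\int_0^\infty\big(\hat P_s\hat g-\hat\mu(\hat g)\big)\,ds .$$
By (F1), $|v|\le2$. This smooth field solves the Poisson equation
$$\langle\nabla\hat U,v\rangle-\operatorname{div}v=\hat g-\hat\mu(\hat g).$$
In particular $\operatorname{div}v$ has linear growth, and integration by parts gives $\mu(\operatorname{div}v)=\mu\langle\nabla U,v\rangle$. Hence
$$\mu(\hat g)-\hat\mu(\hat g)=\mu\langle\nabla\hat U-\nabla U,v\rangle.\tag{13}$$

Define
$$\Phi(x,y)=\hat\mu(\hat g)+f(x)-\hat g(y)+\langle\nabla\hat U(y)-\nabla E(x),v(y)\rangle .$$
By (7) and (13), $\mathbb E\Phi(X,Y)=\pi(f)$ exactly. By (7) and (10),
$$\big|\pi^y(\Phi(\cdot,y))-\hat\mu(\hat g)\big|\le3|\hat M(y)-M(y)|/h.\tag{14}$$
The function $\Phi(\cdot,y)$ is $(1+2\kappa)$-Lipschitz. It involves only one directional derivative of $E$, so two evaluations give its value to within $e^{-3d}$.

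One repetition draws $(X,Y)$, runs the chain of Lemma 4.3 for $\pi^Y$ starting from $X$, and averages $\Phi(\cdot,Y)$ over $T$ states. Given $Y$ the chain is stationary, so the average is unbiased. In the coordinate $z=(x-x_Y)/\sqrt h$, the integrand is $C\sqrt h$-Lipschitz. By (14), Lemma 4.3 and (F1), the variance of one repetition is at most
$$\frac{9d^{-6}}{h^2}+\frac{C\ell^2h(1+B)}{d^3}\le\frac{C\ell^2h(1+B)}{d^3}.$$
A repetition costs $Cd^3$ evaluations. Averaging $\lfloor cn/d^3\rfloor$ of them proves the first bound in (11).

**Normalizing constants.** Importance weights from $\hat\mu$ to $\mu$ may have infinite variance, so we truncate them and estimate the mass that is lost.

First apply Lemma 4.4 to $\pi$ itself and take the median of $Cd$ repetitions. With $Cd^{9/2}$ evaluations this gives $\tilde Z\in[Z_E/2,2Z_E]$, outside an event of probability $e^{-3d}$. Condition on $\tilde Z$ and assume that it lies in this interval.

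Consider two experiments, each costing $CJd^3$ evaluations.

- Under $\mathsf P$, draw $Y\sim\hat\mu$ and generate the runs of Lemma 4.4 for $\Psi_Y$.
- Under $\mathsf Q$, draw $Y\sim\mu$ and generate the reweighted runs.

The statistic $r=\Pi/\hat\mu(Y)$ is observable in both. By (9),
$$w:=\frac{d\mathsf Q}{d\mathsf P}=\frac r{Z_E}.$$
By (F1) and (10), $\mathrm{KL}(\mu|\hat\mu)\le d^{-6}/h^2\le CV$. Given $Y$, the relative entropy of the runs is at most the relative variance of $\Pi$. The chain rule therefore gives
$$\mathsf P\big((\sqrt w-1)^2\big)\le\mathrm{KL}(\mathsf Q|\mathsf P)\le CV .$$

Let $\Omega=\{r\le4\tilde Z\}$. On $\Omega$ we have $w\le8$, so $(w-1)^2\le C(\sqrt w-1)^2$. Off $\Omega$ we have $w>2$, so $1\le w\le C(\sqrt w-1)^2$. Consequently
$$\mathsf P(r\mathbf 1_\Omega)=Z_E\,\mathsf Q(\Omega),\qquad\operatorname{Var}_{\mathsf P}(r\mathbf 1_\Omega)\le CZ_E^2V,\qquad\mathsf Q(\Omega^c)\le CV\le\tfrac12 .$$

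Repeat each experiment $N=\lfloor cn/(Jd^3)\rfloor$ times. Divide the $\mathsf P$-average of $r\mathbf 1_\Omega$ by the larger of $1/4$ and the $\mathsf Q$-frequency of $\Omega$. The ratio $\hat Z$ satisfies
$$\mathbb E(\hat Z/Z_E-1)^2\le CV/N\le C\ell^2B(1+B)/n,$$
which proves (12).

**Removing the idealizations.** Replace exact draws by the RWM draws of Section 4.3. Stop with a default output if a point with $|y|>d$ is drawn. Project the estimate of $\pi(f)$ onto $[-\sqrt d,\sqrt d]$, an interval that contains $\pi(f)$.

The real and the idealized schemes can be coupled to agree, with all preliminary stages succeeding, outside an event of probability $Cne^{-3d}$. This event and the finite differences add at most $Cdne^{-3d}$ to the risks. Under (A2) that is smaller than $1/(dn)$. Since $h\ge1/d$ and $B\ge1/d$, the bounds (11) remain valid. ∎
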